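# Smooth Flocks That Never Settle and the Cost of One Uninformed Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**-- This paper determines how far the convergence results of Wang, Shi, Chu, Zhang and Zhang on flocking via local feedback can be strengthened for smooth potentials. For the complete graph on $N\ge4$ agents in dimension $n\ge2$, we construct $C^\infty$ attractive/repulsive pair potentials, each with a single critical point, under which the group need not have a final formation. Whatever the masses, the alignment weights and the set of informed agents, there is an open set of initial states from which the distance between two neighbors oscillates forever. One potential can serve all pairs if $N\ge12$ in the plane or $N\ge25$ in space. In the first construction, hiding the desired velocity from one specified agent turns the velocity error of the center of mass from an exponential into a nonintegrable function, whose integral can be made to exceed any prescribed subpolynomial function of time. Both this growth and the number four are optimal. For all potentials of the same class, the velocity errors lie in $L^p$ for every $p>1$, and with at most three agents the distances between neighbors converge.

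## 1 Introduction

A flock displays two kinds of order: its members share a velocity, and they hold a formation. Local rules producing collective motion were proposed by Reynolds [2] and Vicsek *et al.* [3]. Tanner *et al.* [4] gave a stability analysis for agents driven by pair potentials and velocity alignment. Wang *et al.* [1] added masses and a reference signal. They showed that every agent reaches the desired velocity even if only one agent knows it. They also asserted that the group approaches a final configuration with constant distances. When all agents are informed, they found that the velocity error of the center of mass (CoM) decays exactly like $e^{-t}$. Their Remark 9 notes that a single uninformed agent already makes this rate hard to estimate.

These arguments use LaSalle's principle, which gives convergence only to a set of equilibria. For analytic potentials, such as the one simulated in [1], convergence to one equilibrium follows by the method of Łojasiewicz [5], [6]; see [7] for a recent convergence result in formation control. Convergence also holds when the degeneracy is at most one-dimensional [8]. In the other direction, Palis and de Melo [9] gave a smooth function on the plane with a nonconvergent gradient trajectory. Gevrey and second-order examples appear in [10, Chapter 9], and Park and Pego [11] found unstable nonconvergent solutions of an infinite-dimensional nonlocal gradient flow.

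None of these examples is a flock. The energy of a flock is a finite sum of functions of one distance each, and each of these functions first decreases and then increases. A spiral valley cannot simply be drawn into such an energy. Indeed, for three agents this structure forces the distances between neighbors to converge, as we prove below.

In this paper we show that convergence fails from four agents on. To our knowledge these are the first such examples with attractive/repulsive pair potentials. We start from a parallelogram that can shear at no cost in energy, a zero-stiffness structure of the kind studied in [12]. Small opposite forces on opposite sides bend it slightly, and the bending energy depends on its angle. We arrange these forces like the escapement of a clock: each completed swing of the angle releases the forces that drive the next swing. The construction also shows that the estimate sought in Remark 9 of [1] cannot in general be integrable in time.

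Section 2 states the model. Section 3 contains the constructions, their consequence for the CoM, and the matching upper bound. Section 4 treats other control laws, and Section 5 treats three agents. Section 6 concludes, and the Appendix records a result of Yomdin that we use.

## 2 Problem Formulation

Consider $N$ agents in $\mathbb R^n$, $n\ge2$, on a fixed connected graph $\mathcal G$ with neighbor sets $\mathcal N_i$. Write $r_{ij}=\|x^i-x^j\|$. The closed loop of [1] is

$$\dot x^i=v^i,\qquad m_i\dot v^i=-\sum_{j\in\mathcal N_i}w_{ij}(v^i-v^j)-\sum_{j\in\mathcal N_i}\nabla_{x^i}V^{ij}(r_{ij})-h_im_i(v^i-v^0).\tag{1}$$

Here $m_i>0$, $w_{ij}=w_{ji}>0$ on edges, and $V^{ij}=V^{ji}$. We have $h_i=1$ if agent $i$ is informed and $h_i=0$ otherwise, and at least one agent is informed. We call $(m_i,w_{ij},h_i)$ the *parameters*. Neighbors start at distinct positions. The position and velocity of the CoM are $x^*$ and $v^*$.

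In all proofs we use the frame moving with velocity $v^0$, so that $v^0=0$. With stacked vectors, (1) becomes

$$\dot x=v,\qquad M\dot v=-Dv-\nabla E(x),\qquad E=\sum_{\text{edges}}V^{ij}(r_{ij}).\tag{2}$$

Here $M=\mathrm{diag}(m_i)\otimes I_n$, $D=D_0\otimes I_n$ and $D_0=L+\mathrm{diag}(h_im_i)$, where $L$ is the weighted Laplacian. Both $M$ and $D$ are positive definite.

## 3 Main Results

**Definition 1** (Admissible potential): A nonnegative $V\in C^\infty(0,\infty)$ is *admissible* if it tends to infinity at $0$ and at $\infty$, and there is $d>0$ such that $(r-d)V'(r)>0$ for all $r\ne d$.

Every admissible potential satisfies Definition 2 of [1].

**Definition 2** (Subpolynomial function): A function $\phi:[1,\infty)\to[0,\infty)$ is *subpolynomial* if $\phi(T)T^{-\delta}$ is bounded for every $\delta>0$.

A *crossing* of an interval is a passage from one of its endpoints to the other.

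### 3.1 Pair-Dependent Potentials

#### 3.1.1 Oscillation Analysis

We begin by choosing the amplitude of the driving forces.

**Lemma 1**: For every subpolynomial $\phi$ there is a smooth, positive, decreasing function $\varepsilon$ on $(0,\infty)$ with the following properties. For every $k\ge1$, $s^k\varepsilon(s)\to0$ and $\varepsilon^{(k)}(s)/\varepsilon(s)\to0$ as $s\to\infty$. Moreover,

$$1\le T\le\varepsilon(s)^{-3}\quad\Longrightarrow\quad\phi(T)\le\sqrt s.\tag{3}$$

**Proof**: Take $C_j>0$ with $\phi(T)\le C_jT^{1/(6j)}$. Choose $0<f_j\le2^{-j}C_j^{-2j}$ with $(j+1)^2f_{j+1}\le f_j$. Put $f(s)=\sum_{j\ge1}f_js^j$ and $\varepsilon=1/f$.

The entire function $f$ outgrows every power. For $j,k\ge1$, the coefficient of $s^j$ in $f^{(k)}$ is at most $f_j/(j+1)$. Hence $f^{(k)}=o(f)$, and so $\varepsilon^{(k)}=o(\varepsilon)$. If $\phi(T)>\sqrt s$, then $f_js^j<2^{-j}T^{1/3}$ for all $j$, so $f(s)^3<T$. $\square$

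**Theorem 1**: Let $n\ge2$ and $N\ge4$, let $\mathcal G$ be complete, and let $\phi$ be subpolynomial. There are admissible potentials $V^{ij}$ and an interval $[r_-,r_+]$ of positive length with the following property. For every choice of parameters, there is a nonempty open set of initial states of (1) from which $r_{24}(t)$ crosses $[r_-,r_+]$ infinitely often. The number of crossings during $[0,T]$ is at least $\phi(T)$ for all large $T$.

We will derive this from Theorem 2, which isolates the mechanism.

**Definition 3** (Hinge): Let $\mathcal O$ be an open, translation-invariant set of collision-free configurations. A *hinge* on $\mathcal O$ consists of smooth translation-invariant maps $z,\beta_1,\beta_2:\mathcal O\to\mathbb R^l$ and functions $\xi_1,\tilde\xi_1,\xi_2,\tilde\xi_2$, each affine in one of the distances. With $c=-\beta_1\cdot\beta_2$, we require that

*i*) $\xi_j-\tilde\xi_j=\beta_j\cdot z$, and $\|\beta_j\|=1$ wherever $z=0$;

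*ii*) the set $\Sigma=\{z=0,\ \xi_1=\xi_2=0,\ c=\frac12\}$ is nonempty and compact modulo translations, and $(z,c,\xi_1,\xi_2)$ is a submersion at its points.

Shrink $\mathcal O$ to a small neighborhood of $\Sigma$ and put

$$K=\{x\in\mathcal O:\ \|z\|,\ |\xi_1|,\ |\xi_2|,\ |c-\tfrac12|\le4\eta\}.$$

We take $0<\eta\le1/50$ so small that $K$ is compact modulo translations, and $(z,c,\xi_1,\xi_2)$ is a submersion on $K$ taking all values allowed by these inequalities. As $\eta\to0$, $K$ shrinks to $\Sigma$.

For $\xi_1,\xi_2>0$ introduce the phases $s=\xi_1^{-1}$ and $q=\xi_2^{-1/3}$. Let $\sigma=\eta/100$ and $\alpha(s)=40(1+\sin2s)-\frac12$. Define

$$a_1(\xi_1)=\varepsilon(s)\cos s,\qquad g_1(\xi_1)=\int_s^\infty\varepsilon(\tau)^2\big(\eta\alpha(\tau)-\tfrac12\sin\tau\big)\,d\tau,$$

$$a_2(\xi_2)=\varepsilon(q)(1+\sigma\cos q),\qquad g_2(\xi_2)=\frac\sigma{10}\int_q^\infty\varepsilon(\tau)^2\cos2\tau\,d\tau.$$

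Extend these four functions by zero to nonpositive arguments. By Lemma 1 they are smooth, and they are flat at $0$ (all derivatives vanish there), uniformly in $\eta$. Let $A_j$ be the primitive of $a_j$ vanishing at $0$. The energy we use is

$$\tfrac12\|z\|^2+\sum_{j=1}^2\Big[A_j(\xi_j)-A_j(\tilde\xi_j)+\tfrac12a_j(\xi_j)^2+g_j(\xi_j)\Big].\tag{4}$$

Each term in the brackets depends on one distance only.

**Theorem 2**: Suppose that $E$ agrees with (4) on $K$ up to a constant, and let $M,D$ be any symmetric positive definite matrices. There is an open set of initial states of (2), containing a state with $v=0$, whose solutions remain in $K$ and satisfy $v,z,\xi_1,\xi_2\to0$. Each of these solutions has times $t_k\uparrow\infty$ such that, for large $k$,

$$(-1)^k\big(c(x(t_k))-\tfrac12\big)\ge\eta/4,\qquad t_{k+1}\le\varepsilon(k\pi)^{-3}.\tag{5}$$

**Proof**: *Step 1: Completing the square.* Put

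$$\bar a_j=\int_0^1a_j\big(\tilde\xi_j+\tau(\xi_j-\tilde\xi_j)\big)d\tau,\qquad b=\bar a_1\beta_1+\bar a_2\beta_2,\qquad\zeta=z+b.$$

By condition *i*), $\sum_j[A_j(\xi_j)-A_j(\tilde\xi_j)]=b\cdot z$. Hence (4) equals $\frac12\|\zeta\|^2+\tilde U$, where $\tilde U=\sum_j(\frac12a_j^2+g_j)-\frac12\|b\|^2$. On $\{z=0\}$, the function $\tilde U$ coincides with

$$U=g_1(\xi_1)+g_2(\xi_2)+a_1(\xi_1)a_2(\xi_2)\,c.$$

Let $B$ be the Jacobian of $\zeta$. Write $\varepsilon=\varepsilon(s)$ and $y=(c-\frac12)/\eta$, and for a small fixed $\kappa>0$ put

$$Q=\tfrac12v^TMv+\tfrac12\|\zeta\|^2+\kappa\,\zeta^TBMv.$$

We work in the region where $x\in K$, $\xi_1,\xi_2>0$ and

$$s\ge k_0\pi,\quad|s-q|\le8,\quad|y|\le3,\quad\|z\|\le\varepsilon^{1/2},\quad Q\le\varepsilon^{7/2},\tag{6}$$

with $k_0$ a large integer. We will show that none of these inequalities ever becomes an equality. Constants may depend on the hinge, $\eta$, the function $\varepsilon$, $M$ and $D$, but not on $k_0$. The symbol $o(1)$ is uniform in (6) as $k_0\to\infty$, and $O^*(\varepsilon^k)$ means $O(s^C\varepsilon^k)$ for some $C$.

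A bounded shift of the argument changes $\varepsilon$ by a factor $1+o(1)$. So, within distance $\varepsilon^{1/2}$ of the region, $b=O(\varepsilon)$, the derivatives of $b$ of any fixed order are $O^*(\varepsilon)$, and those of $U$ and $\tilde U$ are $O^*(\varepsilon^2)$. In particular, $B=dz+O^*(\varepsilon)$ is uniformly surjective and has bounded derivatives.

Since $M\dot v=-Dv-B^T\zeta-\nabla\tilde U$,

$$\dot Q=-v^TDv-v\cdot\nabla\tilde U+\kappa\big[O(\|v\|^2)-\zeta^TBDv-\|B^T\zeta\|^2-\zeta^TB\nabla\tilde U\big].$$

For small $\kappa$ we therefore have $Q\asymp\|v\|^2+\|\zeta\|^2$ and $\dot Q\le-Q/C+O^*(\varepsilon^4)$. Also $\dot s=O(s^2\|v\|)=o(1)$, so $\frac d{dt}\ln\varepsilon=o(1)$. Thus $Q$ cannot reach $\varepsilon^{7/2}$ from below. Since $z=\zeta-b=O(\varepsilon)$, the bound on $z$ is not reached either.

To choose the initial state, take a point with

$$z=0,\qquad s=k_0\pi+\pi/3,\qquad q=k_0\pi+5\pi/4,\qquad(-1)^{k_0}y=-1.\tag{7}$$

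Uniform surjectivity of $B$ gives a zero of $\zeta$ within distance $O(\varepsilon)$. There $s,q,y$ have the values (7) up to $o(1)$. We start at this zero with $v=0$, or at any sufficiently close state.

*Step 2: Removing inertia.* We use a first-order slow-manifold correction. Put

$$S=D^{-1}B^T(BD^{-1}B^T)^{-1},\qquad\Pi=(I-SB)D^{-1},\qquad\hat x=x-S\zeta+\Pi Mv.$$

The matrix $\Pi$ is symmetric and positive semidefinite, its kernel is the range of $B^T$, and $\Pi D=I-SB$. Consequently $\hat x-x=O(\varepsilon^{7/4})$ and

$$\dot{\hat x}=v-SBv-\Pi(Dv+B^T\zeta+\nabla\tilde U)+O(Q)=-\Pi\nabla\tilde U+O(Q).$$

There is a point $x_0$ with $z(x_0)=0$ within $O(\varepsilon)$ of $x$. Since $\tilde U-U$ vanishes on $\{z=0\}$, its gradient at $x_0$ is $dz(x_0)^T\mu$ with $\mu=O^*(\varepsilon^2)$. Its gradient at $x$ is thus $B^T\mu+O^*(\varepsilon^3)$. It follows that

$$\dot{\hat x}=-\Pi(\hat x)\nabla U(\hat x)+O^*(\varepsilon^3).\tag{8}$$

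From now on we evaluate all functions at $\hat x$. This changes $s,q,y$ by $o(1)$. Write $\xi_0=c$, and let $U_0,U_1,U_2$ be the partial derivatives of $U$ in $\xi_0,\xi_1,\xi_2$. Then

$$\dot\xi_i=-\sum_{j=0}^2G_{ij}U_j+O^*(\varepsilon^3),\qquad G_{ij}=\nabla\xi_i^T\,\Pi\,\nabla\xi_j.\tag{9}$$

By the submersion condition, $G$ is uniformly positive definite. Its entries and their derivatives are bounded. Direct differentiation gives

$$U_0=\varepsilon^2\big((1+\sigma\cos q)\cos s+o(1)\big),\quad U_1=\eta s^2\varepsilon^2(F_1+o(1)),\quad U_2=\tfrac\sigma{30}s^4\varepsilon^2(F_2+o(1)),$$

where

$$F_1=\alpha(s)+y\sin s+\tfrac c{100}\sin s\cos q,\qquad F_2=\cos2q+10c\cos s\sin q.$$

In particular, $\dot{\hat x}=O(s^4\varepsilon^2)$.

*Step 3: Three time scales.* Put $\gamma=G_{12}/G_{22}$ and $p=(\xi_1-\gamma\xi_2)^{-1}$. Then $p=s+O(1/s)$, so we may replace $s$ by $p$ in $F_1$ and $F_2$, and we do so. Since $\dot\gamma\,\xi_2=O(s\varepsilon^2)$, equation (9) gives

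$$\tfrac d{dt}(\xi_1-\gamma\xi_2)=-(G_{11}-G_{12}^2/G_{22})U_1+O(s\varepsilon^2),\qquad\dot\xi_2=-G_{22}U_2+O(s^2\varepsilon^2).$$

Hence

$$\dot p=\lambda_1(F_1+o(1)),\qquad\dot q=\lambda_2(F_2+o(1)),\tag{10}$$

with positive factors $\lambda_1\asymp s^4\varepsilon^2$ and $\lambda_2\asymp s^8\varepsilon^2$.

For $y$ we need an integrated formula. Let $I$ be a time interval on which $p$ stays in an interval of length $\pi$. Then $U$ varies by $O(\varepsilon^2)$ on $I$. By (8), $\|\dot{\hat x}\|^2\le-C\dot U+\varepsilon^4$. Using $\|\dot{\hat x}\|\le\varepsilon^2+\varepsilon^{-2}\|\dot{\hat x}\|^2$, we obtain

$$\int_I\|\dot{\hat x}\|\,dt\le C(1+\varepsilon^2|I|).$$

Multiply (9) by $G^{-1}$ and take row $0$. This gives

$$\dot c+\gamma_1\dot\xi_1+\gamma_2\dot\xi_2=-\gamma_0U_0+O^*(\varepsilon^3),$$

where $\gamma_0\asymp1$ is positive and $\gamma_1,\gamma_2$ are bounded functions of $\hat x$ with bounded derivatives. Since $\xi_1,\xi_2=O(1/s)$, integration by parts bounds $\int_I\gamma_j\dot\xi_j\,dt$ by $Cs^{-1}(1+\varepsilon^2|I|)$. The increment of $y$ over $I$ is therefore

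$$\Delta_Iy=-\int_I\lambda_0\cos p\,dt+o(1)(1+\varepsilon^2|I|),\qquad0<\lambda_0\asymp\varepsilon^2.\tag{11}$$

*Step 4: The phases stay together.* Define the windows $J_k=[k\pi+\frac{2\pi}3,\,k\pi+\frac{5\pi}6]$. Outside their interiors, $\alpha>4.8$ and so $F_1\ge1$. Thus $p$ passes every such point only upward. In particular, $s>k_0\pi$ throughout.

Fix a smooth nondecreasing $\psi$ with $\psi(p+\pi)=\psi(p)+\pi$, $\psi(-\pi/3)=0$ and $\psi(\pi/3)=\pi$. On the curve $q=\psi(p)$, either $q\in\pi\mathbb Z$, or $|p-k\pi|\le\pi/3$ and $q\in[k\pi,(k+1)\pi]$ for some $k$. Since $c\ge0.4$, in both cases

$$F_2\ge1-2\sin^2q+2|\sin q|\ge1.$$

As $\lambda_1=o(\lambda_2)$, the initial inequality $q>\psi(p)$ persists. Hence $q>p-\pi/3$.

If $|p-k\pi|\le\pi/2$ and $q=k\pi+3\pi/2$, then $F_2\le-1$. The points $k\pi+\pi/2$ lie outside the windows. Starting from (7), induction on $k$ shows that $q<k\pi+3\pi/2$ whenever $|p-k\pi|\le\pi/2$. Hence $q<p+2\pi$, and altogether $|s-q|<7$.

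*Step 5: The swings.* By (10), reaching the first window, or traveling from one window to the next, takes time $O(s^{-4}\varepsilon^{-2})$. By (11), $y$ changes by $o(1)$ during such a passage.

We claim that $p$ enters each $J_k$, $k\ge k_0$, with $Y:=(-1)^ky\in[-2,0]$. This holds for $k=k_0$ by (7). Assume it for $k$. On $J_k$ we have $(-1)^k\cos p\le-\frac12$ and $(-1)^k\sin p\ge\frac12$. So (11) gives

$$\Delta_IY\ge\varepsilon^2|I|/C-o(1)\tag{12}$$

for every time interval $I$ spent in $J_k$. Thus $Y\ge-2-o(1)$ there, and the stay lasts $O(\varepsilon^{-2})$.

When $Y\ge\frac32$ we have $F_1\ge-\frac12+\frac34-\frac1{100}>\frac15$. Any time interval in the window on which $Y\ge\frac32$ therefore has length $O(s^{-4}\varepsilon^{-2})$. By (11), $Y\le\frac32+o(1)$ throughout the stay. So no inequality in (6) becomes an equality, and $p$ leaves $J_k$ at its right end.

Let $t_k$ be the first time at which $p=k\pi+3\pi/4$. There $\dot p\ge0$ and $\alpha=-\frac12$, so

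$$-\tfrac12+Y/\sqrt2+\tfrac1{100}+o(1)\ge0.$$

Hence $Y(t_k)\ge\frac12$. By (12), $Y\in[\frac12-o(1),\frac32+o(1)]$ on entry to $J_{k+1}$. This proves the claim for $k+1$.

Since $\dot p$ is bounded, $t_k\to\infty$. The solution stays in (6) and $s\to\infty$, which gives the stated limits. The first inequality of (5) follows on returning from $\hat x$ to $x$. Adding the passage times gives $t_{k+1}\le Ck\,\varepsilon(k\pi)^{-2}$, which implies the second. $\square$

**Proof of Theorem 1**: Put

$$R=x^1-x^2,\quad\tilde R=x^4-x^3,\quad P=x^1-x^4,\quad\tilde P=x^2-x^3,\quad z^0=R-\tilde R=P-\tilde P.$$

The equation $z^0=0$ says that agents $1,2,3,4$ form a parallelogram. Our reference shape is the rhombus with $\|R\|=\|P\|=1$ and $R\cdot P=-\frac12$.

For $k\ge5$ put $z^k=x^k-\sum_{i\le4}\theta_{ki}x^i$. Choose $\theta_{ki}>0$ with $\sum_i\theta_{ki}=1$ so that the equations $z^k=0$ place these agents at distinct points inside the rhombus. Let $z$ be a surjective linear map with first block $z^0$ such that

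$$\|z\|^2=\|z^0\|^2+\delta\sum_{k\ge5}\|z^k\|^2+\delta\Big\|\sum_{k\ge5}z^k\Big\|^2.$$

This form is $\sum_{i,j}\Omega_{ij}\,x^i\cdot x^j$ for a symmetric $\Omega$ with zero row sums, so it equals $-\sum_{i<j}\Omega_{ij}r_{ij}^2$. The off-diagonal entries are $\pm1+O(\delta)$ among the first four agents, $\delta$ among the others, and negative between the two groups. For small $\delta>0$ none is zero.

Set $\xi_1=\|R\|-1$, $\tilde\xi_1=\|\tilde R\|-1$, $\xi_2=\|P\|-1$ and $\tilde\xi_2=\|\tilde P\|-1$. Put

$$e_R=\frac{R+\tilde R}{\|R\|+\|\tilde R\|},\qquad e_P=\frac{P+\tilde P}{\|P\|+\|\tilde P\|},\tag{13}$$

and let $\beta_1=(e_R,0)$ and $\beta_2=(e_P,0)$. Condition *i*) holds because $\|R\|-\|\tilde R\|=e_R\cdot(R-\tilde R)$, and likewise for $P$. The set $\Sigma$ consists of the congruent copies of the reference configuration. On $\{z=0\}$ the two side lengths and the angle vary independently, so condition *ii*) holds.

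Thus (4) is a sum of pair terms. Each is $-\frac12\Omega_{ij}r^2$ plus a function that is flat at the reference distance. For small $\eta$, its derivative has no zero on an interval containing $r_{ij}(K)$. After adding a constant, it extends from that interval to an admissible potential.

Theorem 2 now applies. Along its solutions, $r_{24}^2=\|R-P\|^2=2+2c+o(1)$ as $t\to\infty$. So $r_{24}^2$ crosses $[3-\eta/3,\,3+\eta/3]$ between $t_k$ and $t_{k+1}$ for all large $k$. For $T\in[t_k,t_{k+1}]$ there have been at least $k-O(1)$ crossings, whereas $\phi(T)\le\sqrt{k\pi}$ by (3) and (5). $\square$

**Remark 1**: Theorem 1 includes the case where every agent is informed. The final configuration mentioned in Theorem 1 of [1] therefore need not exist under the hypotheses stated there. The conclusions of [1] on velocities and collision avoidance are unaffected.

#### 3.1.2 The Motion of the Center of Mass

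**Theorem 3**: Suppose that agent 1 is the only uninformed agent. For the solutions constructed in Theorem 1, $x^*(t)-v^0t$ has no limit, and

$$\int_0^T\|v^*(t)-v^0\|\,dt\ge\phi(T)\quad\text{for all large }T.$$

**Proof**: Summing (1) shows that $\sum_im_iv^i+\sum_{i\ge2}m_ix^i$ is constant. Since $v\to0$, the center of mass $x^\circ$ of agents $2,\dots,N$ converges. Also, $x^*-x^\circ$ is a fixed positive multiple of $x^1-x^\circ$.

On $\{z=0\}$, the vectors $x^1-x^2$, $x^1-x^3$ and $x^1-x^4$ are $R$, $R+P$ and $P$. Hence $x^1-x^\circ=\mu R+\nu P+O(\|z\|)$ with constants $\mu,\nu>0$, and

$$\|x^1-x^\circ\|^2=\mu^2+\nu^2-2\mu\nu c+o(1).$$

By (5), $\|x^*(t_{k+1})-x^*(t_k)\|$ is bounded below by a positive constant for large $k$. For $T\in[t_k,t_{k+1}]$ the integral is thus at least $k/C-O(1)$, while $\phi(T)\le\sqrt{k\pi}$. $\square$

**Remark 2**: Take $\phi(T)=e^{\sqrt{\ln T}}$. Then no eventual bound $\|v^*-v^0\|\le C(\ln t)^k/t$ holds, for any $C$ and $k$. With the same potentials and agent 1 informed, the error is a constant multiple of $e^{-t}$ [1, Theorem 3].

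#### 3.1.3 Convergence Rate Analysis

The energy identity of [1] puts the velocity errors in $L^2$. A short application of Yomdin's theorem improves this as far as Theorem 3 allows.

**Theorem 4**: For any connected graph, admissible potentials and parameters, every solution of (1) satisfies $v^i-v^0\in L^p(0,\infty)$ for all $i$ and all $p>1$. Consequently $\int_0^T\|v^*-v^0\|\,dt$ is subpolynomial in $T$. So is the number of crossings of a fixed interval of positive length by any distance $r_{ij}$.

**Proof**: The energy $E+\frac12v^TMv$ is nonincreasing. So, modulo translations, the state stays in a compact set near which $E$ is smooth. As in [6], add a small cross term, and put

$$H=E+\tfrac12v^TMv+\kappa\,\nabla E^TMv,\qquad\rho=\|v\|+\|\nabla E\|.$$

Then $\dot H=-v^TDv+\kappa(v^T\nabla^2E\,Mv-\nabla E^TDv-\|\nabla E\|^2)$. For small $\kappa>0$,

$$\dot H\le-\rho^2/C,\qquad\|\nabla H\|\le C\rho.\tag{14}$$

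Since $H$ is monotone along the solution, the integral of $-\dot H$ over a measurable set of times equals the measure of the values taken at those times. Lemma 2 of the Appendix therefore gives, for each $\delta>0$,

$$\int_{\{t:\ \rho\le2^{-k}\}}\rho^2\,dt\le C_\delta\,2^{-k(1-\delta)}.$$

For $1<p\le2$, the times with $2^{-k-1}<\rho\le2^{-k}$ contribute $O(2^{-k(p-1-\delta)})$ to $\int\rho^p\,dt$. This is summable when $\delta<p-1$. The times with $\rho>1$ contribute at most $\int\rho^2\,dt<\infty$. Larger $p$ follow because $\rho$ is bounded.

Hölder's inequality now gives $\int_0^T\|v\|\,dt\le C_pT^{1-1/p}$ for every $p>1$. Each crossing uses a fixed amount of this integral. $\square$

### 3.2 A Common Potential

The parallelogram has attracting sides and repelling diagonals, and its equal opposite sides carry different potentials. To use one potential for all pairs, we first build a hinge whose distances are all distinct. We then make all its pairs repel, and cancel the added repulsion exactly by an attracting shell of agents.

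**Theorem 5**: If $n=2$ and $N\ge12$, or $n=3$ and $N\ge25$, then Theorem 1 holds with all $V^{ij}$ equal to one admissible potential $V$. If the masses are equal, Theorem 3 also holds for these solutions.

**Proof**: Let $N_2=7$ if $n=2$ and $N_2=20$ if $n=3$. The first $N_1=N-N_2\ge5$ agents are the inner agents, and the rest form the shell.

*The inner agents.* Put

$$R=x^2-x^1,\quad\tilde R=\tfrac12(x^1-x^3),\quad P=x^4-x^1,\quad\tilde P=\tfrac12(x^1-x^5),$$

and let $z^1=R-\tilde R$ and $z^2=\sqrt2(P-\tilde P)-z^1$. Both vanish at the planar reference positions

$$(0,0),\quad(1,0),\quad(-2,0),\quad(-3,3),\quad(6,-6).$$

The squared distances of these points are $1,4,9,10,18,25,61,72,100,162$. For $6\le k\le N_1$ put $z^k=x^k-x^1+\mu_kR+\nu_kP$. Choose $\mu_k,\nu_k>0$ generically, so that all inner reference distances are nonzero and distinct. Let $z^{\rm in}$ collect $z^1$, $z^2$ and these $z^k$.

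Set $\xi_1=\|R\|-1$ and $\xi_2=\|P\|-3\sqrt2$, and define $\tilde\xi_1,\tilde\xi_2$ likewise from $\tilde R,\tilde P$. With $e_R,e_P$ as in (13), let $\beta_1=(e_R,0,0)$ and $\beta_2=(e_P,e_P,0)/\sqrt2$. Then $c=-e_R\cdot e_P/\sqrt2$ equals $\frac12$ at the reference shape, and we have a hinge as before.

Write its energy (4) as $\sum_{i<j\le N_1}W^{ij}(r_{ij})$. Near the reference value of $r_{ij}$ prescribe

$$V'(r)=(W^{ij})'(r)-\Lambda r.$$

We take these neighborhoods disjoint and $\Lambda$ so large that $V'<0$ on all of them. Neither choice needs to depend on $\eta$.

*The shell.* Its reference shape is a regular heptagon if $n=2$ and a regular dodecahedron if $n=3$, centered at the inner centroid. Let its circumradius $R_0$ exceed 25 times the inner diameter. Its shortest chord lies in $(0.7R_0,\,0.9R_0)$, and all other chords exceed $1.1R_0$. Distances between inner and shell agents lie in the interior of $[0.95R_0,\,1.05R_0]$. On this interval prescribe $V'(r)=\Lambda N_1r/N_2$.

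Let $\bar x$ and $\bar x'$ be the unweighted centroids of the two groups. We have the identity

$$\sum_{i\le N_1<j}r_{ij}^2=\frac{N_2}{N_1}\sum_{i<j\le N_1}r_{ij}^2+\frac{N_1}{N_2}\sum_{N_1<i<j}r_{ij}^2+N_1N_2\|\bar x-\bar x'\|^2.$$

So the added inner repulsion cancels, and up to a constant

$$E=\sum_{i<j\le N_1}W^{ij}+\tfrac12\Lambda N_1^2\|\bar x-\bar x'\|^2+E^{\rm sh},\qquad E^{\rm sh}=\sum_{N_1<i<j}\Big[V(r_{ij})+\frac{\Lambda N_1^2}{2N_2^2}r_{ij}^2\Big].$$

Prescribe $V'=1$ at every chord length except the shortest. At the shortest, choose $V'$ so that $E^{\rm sh}$ is stationary under dilation; this value is negative. By symmetry, the forces that $E^{\rm sh}$ exerts on the vertices are radial with equal radial components. Hence they vanish.

Next prescribe $V''=A$ near every chord length. The Hessian of $E^{\rm sh}$ is a fixed form plus $A\sum(dr_{ij})^2$. The shell spans $\mathbb R^n$ affinely. So its nearby configurations modulo isometries form a manifold, on which $\sum(dr_{ij})^2$ is positive definite. For large $A$ the reference shape is a nondegenerate minimum on this manifold; this is the usual prestress argument [13]. By the Morse lemma, $E^{\rm sh}=\text{const}+\frac12\|z^{\rm sh}\|^2$ nearby, where $z^{\rm sh}$ is an isometry-invariant submersion.

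*Assembly.* Put $z=(z^{\rm in},\,N_1\sqrt\Lambda(\bar x-\bar x'),\,z^{\rm sh})$ and pad $\beta_1,\beta_2$ with zeros. The three blocks depend on independent variables, so this is a hinge. Its set $\Sigma$ consists of concentric copies of the two reference shapes, in any orientations. For small $\eta$, the energy has the form (4) on $K$.

We have prescribed $V'$ on finitely many disjoint compact intervals. It is negative on those to the left of $0.9R_0$ and positive on those to the right. It therefore extends to the derivative of an admissible potential.

Apply Theorem 2. Now $r_{24}^2=19+12c+o(1)$, and the crossings are counted as before. With equal masses, $x^1-x^\circ$ is a positive multiple of $x^1-x^*$, and

$$x^1-x^*=N_1^{-1}\Big[\big(1+\textstyle\sum_k\mu_k\big)R+\big(1+\sum_k\nu_k\big)P\Big]+O(\|z\|).$$

The squared norm of this vector is a nonconstant affine function of $c$, up to $o(1)$. The proof of Theorem 3 applies. $\square$

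## 4 Discussions on Various Control Laws

Theorem 2 allows arbitrary positive definite $M$ and $D$. The potentials of Theorems 1 and 5 therefore produce the same oscillations under the following laws.

1) The law with compensated velocity damping, equation (21) of [1], has closed loop (2).

2) The alternative laws (22), (23) and (25) of [1] also have the form (2). For the last two, divide the equation of agent $i$ by $m_i$.

3) Without any reference signal, as in [4], we have $D_0=L$. In the frame of the CoM the total momentum is zero. The solution then also solves (2) with the positive definite matrix $D_0=L+mm^T$, where $m=(m_1,\dots,m_N)^T$. The open set in Theorem 2 contains a state at rest, and all states close to it stay in that set after this change of frame.

## 5 Extensions and Discussions

We now show that four agents are necessary.

**Theorem 6**: Let $N\le3$. For any admissible potentials and parameters, the distance between any two neighbors converges along every solution of (1).

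**Proof**: By (14), $\int_0^\infty\rho^2\,dt<\infty$. Since $\rho$ is uniformly continuous, $\rho\to0$. If $\mathcal G$ is a tree, every edge has a leaf as an endpoint. Then $(V^{ij})'(r_{ij})\to0$, so $r_{ij}$ converges.

Let $\mathcal G$ be a triangle, and let $\Gamma$ be the limit set of $(r_{12},r_{23},r_{13})$. It is compact and connected, and it consists of equilibrium shapes. Suppose that it has more than one point, so that it has no isolated points.

At a noncollinear equilibrium all three derivatives $(V^{ij})'$ vanish. There is at most one such shape, and it would be isolated in $\Gamma$. So all shapes in $\Gamma$ are collinear. By connectedness they have the same middle agent, say agent 2.

Near these shapes put $e=(x^3-x^1)/r_{13}$, write $x^2-x^1=ae+z$ with $z\perp e$, and let $b=r_{13}-a$. Then

$$E=F(a,b)+\|z\|^2\,\Theta(a,b,\|z\|^2),\qquad F=V^{12}(a)+V^{23}(b)+V^{13}(a+b),$$

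with $\Theta$ smooth. Regard $\Gamma$ as a subset of the $(a,b)$-plane. On $\Gamma$,

$$(V^{12})'=(V^{23})'=-(V^{13})'=:\lambda,\qquad\Theta=\tfrac\lambda2\big(\tfrac1a+\tfrac1b\big).$$

The function $\lambda$ vanishes at no more than one point of $\Gamma$. Near any other point, differentiating $E$ first in $z$ and then in $a,b$ gives

$$\|z\|+\|\nabla F\|\le C\|\nabla E\|.\tag{15}$$

*Case 1: The Hessian of $F$ is nonzero at some point of $\Gamma$.* This is the one-dimensional degeneracy of [8], and we argue directly. We may assume $\lambda\ne0$ at that point. Choose a direction $\tau$ with $\partial_\tau^2F\ne0$ there. Locally $\Gamma$ lies on the smooth curve $\partial_\tau F=0$. Being a nontrivial continuum, it contains an arc of this curve arbitrarily near the chosen point.

Let $P_0$ be an interior point of the arc. Along the arc $\nabla F=0$, so $|F-F(P_0)|\le C\|\nabla F\|^2$ near $P_0$. Also $H$ decreases to $F(P_0)$. It does not reach this value, since the solution is not stationary. While the shape is near $P_0$, (15) gives $H-F(P_0)\le C\rho^2$, and then (14) gives

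$$-\frac d{dt}\sqrt{H-F(P_0)}\ge\rho/C.$$

So the shape travels only a finite length near $P_0$. This is impossible, because it accumulates both at $P_0$ and at another point.

*Case 2: The Hessian of $F$ vanishes on $\Gamma$.* Then each $(V^{ij})''$ vanishes on the interval $r_{ij}(\Gamma)$, so $\lambda$ is a nonzero constant. Any two of the distances determine a point of $\Gamma$. Hence, at all but finitely many points of $\Gamma$, at least two distances are interior to their intervals.

Choose $P_0\in\Gamma$ with the largest number of interior distances. Call the remaining distance, if there is one, exceptional. Near $P_0$, the energy is $\lambda(r_{12}+r_{23}-r_{13})$ plus a function of the exceptional distance alone, or plus a constant.

Take a small ball about $P_0$ in the space of shapes that does not contain $\Gamma$. There are intervals $[\tau_k,\tau_k']$, with $\tau_k\to\infty$, during which the shape stays in the ball, starts at points tending to $P_0$, and ends on the boundary. Along a subsequence the endpoints tend to some $P_1\in\Gamma$ with $P_1\ne P_0$. By maximality, the exceptional distance is still an endpoint of its interval at $P_1$. As the ball is small, it has the same value at $P_0$ and $P_1$.

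Thus $P_1$ arises from $P_0$ by displacements $\theta_ie$, where $\theta\ne0$ and $\theta_i=\theta_j$ on the exceptional pair. By adding a common translation, we arrange that $\mathbf 1^TD_0\theta=0$. Put

$$X=\sum_i\big[(D_0\theta)_i\,x^i+m_i\theta_iv^i\big],\qquad\Psi=e\cdot X.$$

By (2), $e\cdot\dot X$ is minus the derivative of $E$ along the displacement $(\theta_ie)_i$. This displacement preserves $z$ and the exceptional distance, so $e\cdot\dot X=O(\|z\|^2)$ in the ball. The component of $X$ orthogonal to $e$ is $O(\|z\|+\|v\|)$. Also $\dot e\perp e$ and $\dot e=O(\|v\|)$. By (15), $\dot\Psi=O(\rho^2)$ in the ball.

It follows that $\Psi(\tau_k')-\Psi(\tau_k)\to0$. But this difference tends to $\theta^TD_0\theta>0$, a contradiction. $\square$

**Remark 3**: Our examples persist under small changes of the initial state, and one choice of potentials works for all parameters, although the open set depends on the parameters. The potentials themselves are specially built and are not analytic. We make no claim about generic potentials. We also do not determine the least $N$ for a common potential; in the plane, Theorems 5 and 6 place it between 4 and 12.

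## 6 Conclusions

For admissible potentials, the local feedback law of [1] guarantees convergence of the distances between neighbors for groups of at most three agents. On complete graphs in dimension at least two, this guarantee fails for every larger size, and no choice of masses, weights or informed agents restores it. The velocity errors always belong to $L^p$ for $p>1$. With one uninformed agent, even the error of the CoM can fail to belong to $L^1$, and subpolynomial growth of its integral is the best general bound.

## 7 Appendix: Near-Critical Values

We use the following theorem of Yomdin [14]; see also [15]. *Let $f$ be a polynomial of degree at most $k$ on a ball of radius $r$ in $\mathbb R^d$, and let $\gamma>0$. The values of $f$ at the points of the ball where $\|\nabla f\|\le\gamma$ can be covered by $C(d,k)$ intervals of length $\gamma r$.* The next lemma is a standard consequence.

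**Lemma 2**: Let $H$ be smooth near a compact set $Z\subset\mathbb R^d$, and let $\delta>0$. For $0<\gamma\le1$, the set $H(Z\cap\{\|\nabla H\|\le\gamma\})$ has measure $O(\gamma^{1-\delta})$.

**Proof**: It suffices to treat small $\gamma$. Cover $Z$ by $O(r^{-d})$ balls of radius $r=\gamma^{1/k}$ centered in $Z$. On each ball, the Taylor polynomial of degree $k$ approximates $H$ within $O(\gamma r)$ and $\nabla H$ within $O(\gamma)$. Each ball therefore contributes measure $O(\gamma r)$. The total is $O(\gamma^{1-(d-1)/k})$, and $k$ is arbitrary. $\square$
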